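\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\siv}{siv}

\title{The Computational Price of Learning the Metric\\ in Nonparametric Online Regression}
\author{Claude}
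\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret against Lipschitz functions of $d$ variables is of order $T^{1-1/d}$. It drops to at most $T^{1-1/(k+1)}$ when the functions are Lipschitz in a known Mahalanobis metric of effective rank $k$. We determine how much of this gain survives when the metric is unknown and the running time is a fixed power of $T$: for $k\le d^{0.99}$, the best regret exponent is $1-\Theta\big((\log d)/d\big)$. The upper bound is unconditional. It comes from a nearly linear-time algorithm that competes with all such metrics on arbitrary data sequences. The lower bound assumes that worst-case lattice problems require exponential time. It applies to every learner, in each fixed dimension, even for a rank-one metric, uniformly distributed instances, and well-specified labels.
\end{abstract}

\section{Introduction}
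Online regression proceeds in rounds $t=1,\dots,T$. The learner is shown a point $x_t$ in the unit ball $\sX\subset\R^d$, predicts $\yhat_t\in[0,1]$, and then sees the label $y_t\in[0,1]$. Its regret against a function $f$ is
\begin{equation}
R_T(f)=\sum_{t=1}^T\Big((\yhat_t-y_t)^2-(f(x_t)-y_t)^2\Big)~.
\end{equation}
We write regret rates as $T^{1-1/r}$, ignoring logarithmic factors, and think of $r$ as the dimension that the learner pays for. Against all Lipschitz functions the optimal value is $r=d$ when $d\ge2$ \cite{RS14,CGGG17}.

Kuzborskij and Cesa-Bianchi \cite{KC17} proposed to pay less by exploiting directions in which $f$ hardly varies. If $f$ is Lipschitz in the metric of a \emph{known} matrix $M$ of effective rank $k$, their algorithm has $r=k+1$. They then asked whether $M$ can be learned from the sequence on which regret is measured. Their answer requires i.i.d.\ instances and labels generated by a regression function $f_0$. It also depends on the smallest eigenvalue of the gradient outer product matrix of $f_0$, and on how fast a $d$-dimensional nonparametric estimate of that matrix converges.

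The real obstacle is computation. One can run their algorithm for each of $T^{O(dk)}$ metrics in a net and aggregate with exponential weights \cite{CL06}. This gives $r=k+1$ on all sequences, but it moves the dimension into the exponent of the running time. So the question is what $r$ can be reached in time $T^a$, with $a$ independent of $d$. We show that the answer is neither $k$ nor $d$.

Our first result is an algorithm that needs no statistical assumption. It competes with all metrics of effective rank $k$ at once and, as $d/k\to\infty$, achieves
\begin{equation}\label{eq:upper}
r=\big(1+o(1)\big)\frac{d}{\log_2(d/k)}\qquad\text{in total time}\qquad T^{1+o(1)}~.
\end{equation}
The constants in its regret bound are polynomial in $d$. To our knowledge, no earlier algorithm of comparable cost gained more than a constant factor over $r=d$ on this problem, even for $k=1$.

Our second result is that the logarithm in \eqref{eq:upper} is all there is to gain. If finding short vectors in module lattices takes exponential quantum time in the worst case, then every learner running in time $T^a$ has
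\begin{equation}\label{eq:lower}
r\ \ge\ \frac{c}{a}\cdot\frac{d}{\ln d}
\end{equation}
for a constant $c>0$. This holds in a very benign case of the stochastic model of \cite{KC17}: the instances are uniform on $\sX$, and $f_0$ is a $1$-Lipschitz sinusoid in one unknown direction. Thus the curse of dimensionality persists, for computational reasons, even in single-index regression.

The algorithm behind \eqref{eq:upper} never estimates a metric. A low-rank Lipschitz function is close to a combination of sinusoids with small total weight, so it is enough to keep the residuals $y_t-\yhat_t$ nearly uncorrelated with every sinusoid. We split the coordinates into $h$ blocks, and subtract from each new point a random earlier point that agrees with it on the first block. This produces a new stream with one block fewer, in which every correlation has at worst been squared. After $h$ such steps all sinusoids are constant, and a single linear constraint controls them together. The cells in which we look for earlier points have dimension $d/h$, while the signal is raised to the power $2^h$. Balancing the two gives $h\approx\log_2(d/k)$.

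For \eqref{eq:lower}, we pack a lattice problem of dimension $n$ into $d$ coordinates of $O(n(\log d)/d)$ bits each. A learner with small regret detects very faint sinusoids. This lets us run Regev's quantum reduction \cite{Regev09} with a modulus that does not grow with $n$, which is what gives a lower bound in fixed dimension.

\section{Related works}
The local averaging algorithm of Hazan and Megiddo \cite{HM07} has $r=d+1$. Minimax rates were found in \cite{RS14} and attained by chaining algorithms in \cite{GG15,CGGG17}. Other variants adapt to the intrinsic dimension of the instances \cite{KO13} or to local smoothness \cite{KC20,LGW24}. They do not exploit an unknown direction of invariance of $f$.

In the statistical setting, optimal rates for index models can be obtained by aggregating over a grid of directions \cite{GL07}. Bach \cite{Bach17} showed that $\ell_1$-regularized networks adapt to a hidden subspace, and raised the question of computing such predictors efficiently. Efficient estimators of the subspace \cite{HJPS01,TWKS14,YXKH23,ZDDF26} rely on conditions on the design and on the link function. Our lower bound is a minimax statement, in which $f_0$ may depend on $T$. It is therefore compatible with their guarantees, and shows that such guarantees cannot be made uniform over Lipschitz links. Earlier hardness results for index models \cite{SSS11,SZB21,DIKR25} let the dimension grow, and do not identify the exponent of $T$ for fixed $d$.

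Blockwise elimination is due to Blum, Kalai and Wasserman \cite{BKW03}, who used it to learn noisy parities. Kalai, Mansour and Verbin \cite{KMV08} combined it with boosting to learn parities agnostically from i.i.d.\ data; theirs is the work closest to our upper bound. What we add is a version for adversarial streams, which needs no boosting. Our prediction rule is in the spirit of defensive forecasting \cite{VTS05}, and our approximation step follows \cite{Barron93,Bach17}. The lower bound uses the iteration of \cite{Regev09}, which was extended to module lattices in \cite{LS15}. Evaluating a polynomial ring at an integer is a known device in lattice cryptography \cite{Gu19}, as is trading dimension for modulus \cite{BLPRS13}. An exponent of the same form as ours appears in the lattice-based hardness of average-case $k$-SUM \cite{BSV21}.

\paragraph{Preliminaries and notation.}
We write $\sB(\rho)$ for the Euclidean ball of radius $\rho$ around the origin, and $\ee(u)=e^{2\pi\ii u}$. The notation $\Ot$ hides logarithmic factors and constants depending on $d$. The environment may be adaptive: it sees everything except the learner's future random choices.

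Let $M$ be positive semidefinite with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_d$, let $\lambda_{d+1}=0$, and let $\norm{x}_M=\sqrt{x^\top Mx}$. A function $f:\sX\to[0,1]$ is \emph{$(L,M)$-Lipschitz} if $|f(x)-f(x')|\le L\norm{x-x'}_M$ for all $x,x'\in\sX$. We say that $M$ has \emph{effective rank at most $k$} at horizon $T$ if $\lambda_{k+1}\le T^{-2/(k+1)}$. This holds whenever the effective rank defined in \cite{KC17} is at most $k$.

\section{Online nonparametric learning with iterated differences}\label{sec:upper}
Fix integers $1\le k,h\le d$, and partition the coordinates into blocks $I_1,\dots,I_h$ of size at most $\lceil d/h\rceil$. Set
\begin{equation}\label{eq:params}
r=\Big\lceil\frac dh\Big\rceil+2^h(k+2),\qquad
\ve=2^{h+1}\sqrt d\;T^{-1/r},\qquad
A=\Big(\frac2\ve\Big)^{k/2},\qquad
W=\Big(\frac{2A}{\ve}\Big)^{2^h}.
\end{equation}
We assume $\ve\le1$, since otherwise the regret bound below is trivial.

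Algorithm~\ref{alg} keeps $h$ tables. Each item in a table consists of a position in $\Z^d$ and a weight in $[-1,1]$. A \emph{cell} of table $j$ is the list of its items whose positions have a given restriction to $I_j$. A probe passes through the tables in order, and cancels one block in each. The algorithm averages many probes to predict. It then uses a fresh probe to update the tables, so that the update is independent of the randomness in the prediction.

\begin{algorithm}[t]
\caption{Online regression with iterated differences}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$, integers $k,h$. Tables $1,\dots,h$ are initially empty.
\Function{Probe}{$z$}
\State $(z^0,w^0)\gets(z,1)$
\For{$j=1,\dots,h$}
\State $C\gets$ the cell of table $j$ that agrees with $z^{j-1}$ on $I_j$
\If{$C$ is empty} $(z^j,w^j)\gets(0,0)$
\Else\ draw $(z',g')$ uniformly from $C$, and set $(z^j,w^j)\gets(z^{j-1}-z',\,w^{j-1}g')$
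\EndIf
\EndFor
\State \Return $(z^j,w^j)_{j=0}^h$
\EndFunction
\For{$t=1,\dots,T$}
\State Observe $x_t$, and round the entries of $\sqrt d\,x_t/\ve$ toward zero to get $z_t\in\Z^d$
\State $\phat_t\gets$ average of $w^h$ over $\lceil W^2\rceil$ independent calls to \Call{Probe}{$z_t$}
\State Predict the point $\yhat_t$ of $[0,1]$ closest to $\ve W\phat_t/2$
\State Observe $y_t$, and set $g_t\gets y_t-\yhat_t$
\State $(z_t^j,w_t^j)_{j=0}^h\gets$ \Call{Probe}{$z_t$} \Comment{Fresh randomness}
\State For $j=1,\dots,h$, insert $(z_t^{j-1},\,g_tw_t^{j-1})$ into table $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with Unknown Metric]\label{thm:upper}
Let $\delta\in(0,1)$ and $\iota=\ln\big(3h(7dT^2)^d/\delta\big)$. Against any environment, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
R_T(f)\ \le\ 2^{h+1}\sqrt d\,\big(6L+8h\iota\big)\,T^{1-1/r}
\]
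simultaneously for all $L\ge0$, all $M$ of effective rank at most $k$, and all $(L,M)$-Lipschitz $f$. Each round takes $O\big(dh\,T^{2^h(k+2)/r}\log T\big)$ arithmetic operations.
\end{theorem}

Let $D=d/(k+2)$ be large, and take $h=\lfloor\log_2(D/\log_2^2D)\rfloor$. Then $2^h(k+2)\le d/\log_2^2D$. Hence $r=(1+o(1))\,d/\log_2D$, and the total time is $\Ot\big(T^{1+1/\log_2D}\big)$. This is \eqref{eq:upper}.

The proof rests on two lemmas, proved in Appendix~\ref{app:upper}. The first is the only place where the metric appears.

\begin{lemma}[Low rank implies small Fourier weight]\label{lem:fourier}
Let $f$ be $(L,M)$-Lipschitz, with $\lambda_{k+1}\le\ve^2$. There is a complex measure $\nu$ on $\R^d$, of total variation at most $A$, such that $\big|f(x)-\int e^{\ii\omega^\top x}\,d\nu(\omega)\big|\le2L\ve$ for all $x\in\sX$.
\end{lemma}

The second says that if the residuals correlate with any sinusoid, then they also correlate with the probes.

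\begin{lemma}[Probes detect all frequencies]\label{lem:probe}
With probability at least $1-\delta$, there is $\eta\in[0,1]$ such that
\[
\sup_{\theta\in\R^d}\Big|\sum_{t=1}^Tg_te^{\ii\theta^\top z_t}\Big|\le\eta T+1
\qquad\text{and}\qquad
\sum_{t=1}^Tg_t\phat_t\ \ge\ 2T\Big(\frac\eta2\Big)^{2^h}-\frac{5h\iota T}{W}~.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Expanding the squares gives $R_T(f)\le2\sum_tg_t\big(f(x_t)-\yhat_t\big)$. We bound the two parts of this sum on the event of Lemma~\ref{lem:probe}.

Since $r\ge k+1$, we have $\lambda_{k+1}\le\ve^2$. The point $\ve z_t/\sqrt d$ lies in $\sX$, within distance $\ve$ of $x_t$. Applying Lemma~\ref{lem:fourier} at these points,
\begin{equation}\label{eq:comp}
\sum_tg_tf(x_t)\le3L\ve T+A(\eta T+1)~.
\end{equation}

Let $v_t=\ve W\phat_t/2$. If $v_t>1$, then $\yhat_t=1$ and $g_t\le0$. If $v_t<0$, then $\yhat_t=0$ and $g_t\ge0$. Otherwise $\yhat_t=v_t$. In every case $g_t\yhat_t\ge g_tv_t$. With $u=A\eta/\ve$, the definition of $W$ gives
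\[
\sum_tg_t\yhat_t\ \ge\ \frac{\ve W}2\sum_tg_t\phat_t\ \ge\ \ve T\Big(u^{2^h}-\frac52h\iota\Big)~.
\]
Now $u-u^{2^h}\le1$ for all $u\ge0$. Also $W^2\le T^{2^h(k+2)/r}\le T$, so $A\le\ve W/2\le\ve T/2$. Therefore
\[
R_T(f)\le2\ve T\Big(3L+\frac32+\frac52h\iota\Big)\le(6L+8h\iota)\,\ve T~.
\]
A round makes $\lceil W^2\rceil+1$ probes, each consisting of $h$ lookups in a search tree of cells. This gives the running time.
\end{proof}

Inequality \eqref{eq:comp} is preserved by convex combinations. So the theorem also covers projection pursuit models, that is, averages of arbitrarily many functions that each have their own metric. Rounding $\yhat_t$ to a multiple of $1/T$ adds at most $2$ to the bound. Hence, for labels of $O(\log T)$ bits, the time bound also holds for bit operations, up to factors hidden by $\Ot$.

\section{Hardness of learning the metric}\label{sec:lower}
For a full-rank lattice $\Lambda\subset\R^n$, let $\Lambda^*$ be its dual and $\sv(\Lambda)$ the length of its shortest nonzero vector. Let $\siv(\Lambda)$ be the least $\rho$ such that $\sB(\rho)$ contains $n$ linearly independent lattice vectors. In the problem $n^2$-SIVP, one is given a basis of $\Lambda\subseteq\Z^n$ with polynomially many bits, and must find $n$ independent lattice vectors of length at most $n^2\siv(\Lambda)$.

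For $m$ a power of two, let $\mathcal R_m=\Z[X]/(X^m+1)$. A \emph{module lattice of rank $d_0$} is a full-rank sublattice of $\mathcal R_m^{d_0}\cong\Z^{d_0m}$ that is closed under multiplication by $X$.

\begin{assumption}\label{as:module}
There are $c_0>0$ and a power of two $d_0$ such that no quantum algorithm solves $n^2$-SIVP on all module lattices of rank $d_0$ in time $O(2^{c_0n})$.
\end{assumption}

Assumptions of this kind are standard in lattice cryptography, and the best known algorithms take time $2^{\Theta(n)}$. We also consider the following weaker one.

\begin{assumption}\label{as:general}
There is $c_0>0$ such that no quantum algorithm solves $n^2$-SIVP on all lattices in time $O(2^{c_0n})$.
\end{assumption}

In a \emph{sinusoidal model} the examples are i.i.d., $x_t$ is uniform on $\sX$, and $y_t\in\{0,1\}$ has conditional mean
\[
f_0(x)=\tfrac12+\alpha\cos(\omega^\top x+\varphi)~,\qquad 0\le\alpha\le\tfrac12,\quad\alpha\norm\omega\le1~.
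\]
Such an $f_0$ is $(1,M)$-Lipschitz for a rank-one projection $M$. Below, a learner is any randomized algorithm for one fixed dimension $d$. It is given $T$, and its time is counted in bit operations.

\begin{theorem}[Price of an Unknown Metric]\label{thm:lower}
Under Assumption~\ref{as:module} there is $c>0$ such that the following holds for all $d\ge2$ and $a,r\ge1$. If a learner in dimension $d$ runs in total time $\Ot(T^a)$ and has $\E R_T(f_0)=\Ot(T^{1-1/r})$ uniformly over sinusoidal models, then $ar\ge c\,d/\ln d$.

Under Assumption~\ref{as:general}, the same conclusion holds for learners with $\E R_T(f)=\Ot(T^{1-1/r})$ uniformly over all i.i.d.\ sequences, all rank-one $M$, and all $(1,M)$-Lipschitz $f$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this answers the question of the introduction.

\begin{corollary}
Suppose Assumption~\ref{as:general} holds. Fix $a>1$ and let $1\le k\le d^{0.99}$. Among learners running in time $\Ot(T^a)$, the optimal regret exponent against Lipschitz functions in an unknown metric of effective rank at most $k$ is $1-\Theta\big((\log d)/d\big)$ as $d\to\infty$.
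\end{corollary}

Lattices enter the proof only through the next definition and lemma.

\begin{definition}[Noisy character]
Let $\chi$ be a character of a finite abelian group $H$, and let $\beta\in(0,1]$. A \emph{$(\chi,\beta)$-source} emits i.i.d.\ pairs $(b,Z)\in H\times\mathbb C$ with $|Z|\le1$ such that, for each value of $b$ and with absolute implied constants,
\[
\Pr(b)=\big(1+O(4^{-n})\big)/|H|~,\qquad\E[Z\mid b]=\beta\chi(b)+O(4^{-n})~.
\]
\end{definition}

\begin{lemma}[Short vectors from faint characters]\label{lem:regev}
There is an absolute constant $c_1>0$ with the following property. Fix $q\ge4$. Consider a family of lattices $\Lambda\subseteq\Z^n$, each given with an integer matrix $J$ whose singular values lie in $[q-1,q+1]$ and which satisfies $J\Lambda\subseteq\Lambda$. Suppose that a procedure running in time $\tau\le2^{c_1n}$ identifies $\chi$, with probability at least $2/3$, from every $(\chi,\beta)$-source on $\Lambda/J\Lambda$ with $\beta\ge e^{-12n/q^2}$. Then $n^2$-SIVP on this family can be solved in quantum time $\tau^{O(1)}\mathrm{poly}(n)$, where the exponent of $\tau$ is an absolute constant.
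\end{lemma}

The lemma and the second part of the theorem are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first part]
Suppose that a learner has $ar<c\,d/\ln d$, where $c$ is small enough in terms of $c_0,c_1,d_0$. Since $ar\ge1$, this forces $d\ge\max(4,d_0)$. We keep $d,a,r$ fixed and let the lattice dimension $n$ grow.

\emph{The group.} Let $d'$ and $q$ be the powers of two with $d/2<d'\le d\le q<2d$, and let $m=n/d'$. Given a module lattice $\Lambda$ of rank $d_0$, let $U$ be multiplication by $X^{d'/d_0}$. It is an orthogonal integer matrix with $U^m=-I$, and it makes $\Lambda$ a torsion-free $\mathcal R_m$-module of rank $d'$. Thus $J=qI-U$ is as required in Lemma~\ref{lem:regev}. Since $\mathcal R_m$ is a Dedekind domain,
\[
\Lambda/J\Lambda\ \cong\ \big(\mathcal R_m/(q-X)\big)^{d'}\ \cong\ \Z_P^{d'}~,\qquad P=q^m+1=2^{O(n(\ln d)/d)}~.
\]
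The Smith normal form gives such an isomorphism in polynomial time. After appending $d-d'$ uniform coordinates to $b$, we have a source on $\Z_P^d$ with $\chi(b)=\ee(\sigma^\top b/P)$ and $\beta\ge e^{-12m/q}\ge P^{-3}$. We must find $\sigma\in\Z_P^d$. It suffices to test each of the $dP$ guesses of the form $\sigma_i=\gamma$. For now we ignore the $O(4^{-n})$ terms.

\emph{Encoding a guess.} For each pair $(b,Z)$, draw $t\in\Z_P$ uniformly, add $t$ to $b_i$, and multiply $Z$ by $\ee(t\gamma/P)$. The new $b$ is uniform, and the new pair satisfies
\begin{equation}\label{eq:guess}
\E[Z\mid b]=\beta'\,\ee(\sigma^\top b/P)~,\qquad\beta'=\beta\cdot\mathbb I\{\sigma_i=\gamma\}~.
\end{equation}
At the start of each run of the learner, draw $\sigma'\in\Z_P^d$ and $\varphi\in[0,2\pi)$ uniformly. Multiply every $Z$ in that run by $e^{\ii\varphi}\ee(\sigma'^\top b/P)$. The frequency is now uniform on $\Z_P^d$. As $P$ is odd, it has a unique representative $\xi\in\Z^d$ with $\norm\xi_\infty<P/2$.

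\emph{Making the instances uniform.} Let $F$ be the Fej\'er kernel on $(\R/\Z)^d$, the probability density with Fourier coefficients
\[
\widehat F(j)=\prod_{l=1}^d\Big(1-\frac{2|j_l|}{P+1}\Big)_+~,\qquad j\in\Z^d.
\]
Add noise with density $F$ to $b/P$, and call the result $u\in[-\frac12,\frac12)^d$. Each residue class modulo $P$ contains exactly one $j$ with $\widehat F(j)\ne0$. Hence
\[
P^{-d}\sum_{b}\ee(\xi^\top b/P)\,F(u-b/P)=\widehat F(\xi)\,\ee(\xi^\top u)~.
\]
The case $\xi=0$ of this identity shows that $u$ is uniform. The general case shows that $\E[Z\mid u]=\beta'\widehat F(\xi)e^{\ii\varphi}\ee(\xi^\top u)$.

Set $x=2u$, and discard the pair if $x\notin\sX$. Otherwise draw $y\in\{0,1\}$ with mean $\frac12+\re Z/(dP)$. Then $x$ is uniform on $\sX$, and the regression function is
\[
f_0(x)=\frac12+\frac{\beta'\widehat F(\xi)}{dP}\cos(\pi\xi^\top x+\varphi)~.
\]
Its Lipschitz constant is at most $\pi/(2\sqrt d)\le1$, so this is a sinusoidal model.

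\emph{The test.} Run the learner on $T=\lceil P^{9r}\rceil$ such examples, and compute
\[
G=\frac1T\sum_{t=1}^T\Big(\frac14-(\yhat_t-y_t)^2\Big)\in[-1,1]~.
\]
If the guess is wrong, the labels are fair coins independent of the instances, and $\E G\le0$. Suppose the guess is right. Averaging over $\xi$ gives $\E\widehat F(\xi)=\big(\frac{P+1}{2P}\big)^d\ge2^{-d}$. Averaging also over $\varphi$,
\[
\E G=\E\big(f_0(x)-\tfrac12\big)^2-\frac{\E R_T(f_0)}T\ \ge\ \frac{P^{-8}}{2d^24^d}-\Ot(P^{-9})~.
\]
By Hoeffding's inequality, $P^{16}\mathrm{poly}(n)$ independent runs per guess decide all the guesses correctly with probability at least $2/3$.

\emph{Errors and running time.} A run uses $O(nT)$ pairs, except with probability $4^{-n}$. The mean of $y$ is affine in $Z$, so the terms we ignored change the law of each example by $O(4^{-n})$ in total variation. They therefore change $\E G$ by $O(nT4^{-n})$, which is $o(P^{-8})$ when $c$ is small. The learner reads $\Ot(T^a)$ digits of its input, and these can be sampled with negligible error in time polynomial in $T^a$.

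We have identified $\sigma$ in time $P^{O(ar)}\mathrm{poly}(n)=2^{O(cn)}$, with absolute constants in the exponents. For small $c$, Lemma~\ref{lem:regev} now contradicts Assumption~\ref{as:module}.
\end{proof}

\section{Conclusions and future work}
With unlimited computation, an unknown metric of effective rank $k$ reduces the dimension in the regret exponent from $d$ to about $k$. In time $T^a$ it reduces the dimension to order $d/\log d$ and, under lattice assumptions, no further. Under the module assumption, this answer is the same for adversarial sequences and for well-specified data with uniform instances.

Our bounds match up to constants when $a$ is fixed and $k\le d^{0.99}$. Two questions remain outside this range. One is whether time $T^a$ allows $r=O\big(d/(a\log d)\big)$ when $a$ grows with $d$. The other is whether $\log(d/k)$ is the right gain when $k$ is close to $d$. The gain of Algorithm~\ref{alg} is also asymptotic: for $k=1$, formula \eqref{eq:params} gives $r<d$ only when $d\ge26$. The optimal exponents in small dimensions are open.

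\appendix
\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Extend $f$ to $\R^d$ by clipping $\inf_{x'\in\sX}\big(f(x')+L\norm{x-x'}_M\big)$ to $[0,1]$. This preserves the Lipschitz condition. Let the columns of $V\in\R^{d\times k}$ be the top $k$ orthonormal eigenvectors of $M$, and let $g(u)=f(Vu)$. Then $g$ is $L$-Lipschitz, and $|f(x)-g(V^\top x)|\le L\sqrt{\lambda_{k+1}}\le L\ve$ on $\sX$.

Let $g_0$ equal $g$ on $\sB(2)\subset\R^k$ and zero elsewhere, and let $\phi$ be the uniform density on $\sB(\ve)$. Then $|g_0*\phi-g|\le L\ve$ on $\sB(1)$. By Cauchy--Schwarz and Plancherel,
\[
(2\pi)^{-k}\int_{\R^k}\big|\widehat g_0\,\widehat\phi\big|\le\norm{g_0}_2\norm\phi_2\le\Big(\frac{\mathrm{vol}\,\sB(2)}{\mathrm{vol}\,\sB(\ve)}\Big)^{1/2}=A~.
\]
Fourier inversion of the continuous function $g_0*\phi$, evaluated at $V^\top x$, gives $\nu$.
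\end{proof}

Before proving Lemma~\ref{lem:probe}, we record a form of the usual regret bound for running averages.

\begin{lemma}[Running averages]\label{lem:ftl}
Let $\zeta_1,\dots,\zeta_n\in\mathbb C$ have modulus at most $1$. Let $\mu_i$ be the mean of the first $i$ of them, and $\mu_0=0$. Then
$\sum_{i=1}^n\re(\zeta_i\overline{\mu_{i-1}})\ge\frac n2|\mu_n|^2-2(1+\ln n)$.
\end{lemma}
\begin{proof}
Expanding $i\mu_i=(i-1)\mu_{i-1}+\zeta_i$ gives
\[
i|\mu_i|^2-(i-1)|\mu_{i-1}|^2=2\re(\zeta_i\overline{\mu_{i-1}})-|\mu_{i-1}|^2+\frac{|\zeta_i-\mu_{i-1}|^2}i\le2\re(\zeta_i\overline{\mu_{i-1}})+\frac4i~.
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
By induction on $j$, the position $z_t^j$ vanishes on $I_1\cup\dots\cup I_j$, and $\|z_t^j\|_\infty\le2^j\sqrt d/\ve$. So each table has at most
\[
K=\big(2^{h+1}\sqrt d/\ve\big)^{\lceil d/h\rceil}=T^{\lceil d/h\rceil/r}
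\]
nonempty cells. By \eqref{eq:params} we have $W^2K\le T$, so both $K$ and $\sqrt T$ are at most $T/W$. For $\theta\in\R^d$ define
\[
\zeta_t^j=g_tw_t^j\,e^{\ii\theta^\top z_t^j}~,\qquad S_j(\theta)=\sum_{t=1}^T\zeta_t^j~.
\]
Then $S_0(\theta)=\sum_tg_te^{\ii\theta^\top z_t}$, while $S_h=\sum_tg_tw_t^h$ does not depend on $\theta$.

\emph{One table.} Fix $\theta$ and $j\ge1$. If the update probe of round $t$ draws from table $j$ the item inserted in round $s$, then $\zeta_t^j=\zeta_t^{j-1}\overline{\zeta_s^{j-1}}$. Condition on everything that precedes this draw, including $g_t$. The conditional mean of $\zeta_t^j$ is $\zeta_t^{j-1}\overline{\mu}$, where $\mu$ is the average of $\zeta_s^{j-1}$ over the items already in the cell, or zero if the cell is empty. The item of round $t$ then joins that same cell.

Let $n_C$ be the final size of cell $C$, and $S_C$ the sum of $\zeta_s^{j-1}$ over its items. Apply Lemma~\ref{lem:ftl} to each cell, and then Cauchy--Schwarz. The conditional means of $\re\zeta_t^j$ sum to at least
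\[
\sum_C\frac{|S_C|^2}{2n_C}-2K(1+\ln T)\ \ge\ \frac{|S_{j-1}(\theta)|^2}{2T}-2K\iota~.
\]
By the Azuma--Hoeffding inequality, except with probability $e^{-\iota}$,
\begin{equation}\label{eq:square}
\re S_j(\theta)\ge\frac{|S_{j-1}(\theta)|^2}{2T}-E~,\qquad\text{where}\quad E=2K\iota+\sqrt{2T\iota}\le\frac{3\iota T}W~.
\end{equation}

\emph{All tables.} Let $\Theta$ be a grid in $[0,2\pi)^d$ with spacing at most $1/(dT^2)$ and at most $(7dT^2)^d$ points. Assume that \eqref{eq:square} holds for all $j$ and all $\theta\in\Theta$. Define $\eta=\max_{\theta\in\Theta}|S_0(\theta)|/T$. The function $S_0$ is $2\pi$-periodic in each coordinate, and $\norm{z_t}_1\le d/\ve\le dT$. Hence $\sup_\theta|S_0(\theta)|\le\eta T+1$, which is the first claim.

Fix the maximizer in $\Theta$. If $0\le v\le\frac12$, $\Delta\ge0$ and $u\ge v-\Delta$, then $u^2\ge2uv-v^2\ge v^2-\Delta$. Using this with $u=|S_{j-1}|/(2T)$, induction on \eqref{eq:square} gives
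\[
\frac{\re S_j}{2T}\ge\Big(\frac\eta2\Big)^{2^j}-\frac{jE}{2T}\qquad\text{for }j=1,\dots,h~.
\]
In particular, $\sum_tg_tw_t^h\ge2T(\eta/2)^{2^h}-hE$.

\emph{From updates to predictions.} Let $p_t$ be the expected final weight of a probe in round $t$, given $z_t$ and the tables. The update probe is drawn after $g_t$ is fixed, so $g_t(w_t^h-p_t)$ is a martingale difference sequence. Except with probability $e^{-\iota}$, its sum is at most $\sqrt{2T\iota}\le\iota T/W$. By Hoeffding's inequality, except with probability $2Te^{-\iota}$, we have $|\phat_t-p_t|\le\sqrt{2\iota}/W\le\iota/W$ in all rounds. Therefore
\[
\sum_tg_t\phat_t\ge2T(\eta/2)^{2^h}-(3h+2)\,\iota T/W~,
\]
which implies the second claim. The total failure probability is at most $(h|\Theta|+1+2T)e^{-\iota}\le\delta$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}
Let $\rho_s(x)=\exp(-\pi\norm x^2/s^2)$, and let $D_{\Lambda,s}$ be the distribution on $\Lambda$ with probabilities proportional to $\rho_s$. We use the following known facts. They hold for all large $n$, with an absolute constant $c_2\in(0,1)$.
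\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item For every lattice $\Gamma$ and $t\in\R^n$, the sum of $\rho_{1/s}$ over the points of $\Gamma-t$ with norm above $\sqrt n/s$ is at most $2\cdot4^{-n}\sum_{y\in\Gamma}\rho_{1/s}(y)$. Moreover, $\sv(\Lambda^*)\siv(\Lambda)\ge1$ \cite{Ban93}.
\item If $s>4^n\siv(\Lambda)$, one can sample from $D_{\Lambda,s}$ in polynomial time, up to total variation $2^{-c_2n}$ \cite[Lemma~3.2]{Regev09}.
\item Let $\Delta<\sv(\Lambda^*)/2$. Suppose an oracle returns the closest point of $\Lambda^*$ to any target within distance $\Delta$ of $\Lambda^*$. Then a polynomial-time quantum algorithm using this oracle samples from $D_{\Lambda,\sqrt n/(\sqrt2\Delta)}$, up to total variation $2^{-c_2n}$ \cite[Lemma~3.14 and its proof]{Regev09}.
\item If $s\ge2\sqrt n/\sv(\Lambda^*)$, then with probability $1-o(1)$, a set of $n^2$ independent samples from $D_{\Lambda,s}$ lies in $\sB(s\sqrt n)$ and spans $\R^n$ \cite[Lemmas~2.5 and~2.11, Corollary~3.16]{Regev09}.
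\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:regev}]
Let $c_1=c_2/2$ and $s_*=4q\sqrt n/\sv(\Lambda^*)$. For $s\ge s_*$, we show how to turn samples from $D_{\Lambda,s}$ into samples from $D_{\Lambda,s/2}$. Let $\Delta=\sqrt{2n}/s$, which is less than $\sv(\Lambda^*)/2$.

\emph{A source for each target.} Let $z=v+e$, with $v\in\Lambda^*$ and $\norm e\le\Delta$. Draw $w\sim D_{\Lambda,s}$, and output
\[
b=w\bmod J\Lambda~,\qquad Z=\ee\big(w^\top J^{-\top}z\big)~.
\]
Let $\Gamma=(J\Lambda)^*=J^{-\top}\Lambda^*$ and $t=J^{-\top}e$. Then $Z=\chi(b)\,\ee(w^\top t)$, where $\chi(w)=\ee(w^\top J^{-\top}v)$ is a character of $\Lambda/J\Lambda$. By Poisson summation, for each coset $b+J\Lambda$,
\[
\sum_{w\in b+J\Lambda}\rho_s(w)\,\ee(w^\top t)=\frac{s^n}{\det(J\Lambda)}\sum_{y\in\Gamma}\rho_{1/s}(y-t)\,\ee(y^\top b)~.
\]
We have $\sv(\Gamma)\ge\sv(\Lambda^*)/(q+1)\ge3\sqrt n/s$ and $\norm t\le\Delta/(q-1)<\sqrt n/s$. Fact~(a) with shift zero gives $\sum_{y\in\Gamma}\rho_{1/s}(y)\le2$. Applied again, it shows that the terms with $y\ne0$ sum to $O(4^{-n})$. The same holds with $t$ replaced by $0$. Hence $(b,Z)$ is a $(\chi,\beta)$-source with
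\[
\beta=\rho_{1/s}(t)\ge e^{-2\pi n/(q-1)^2}\ge e^{-12n/q^2}~.
\]

\emph{Finding the closest point.} Use the given procedure to identify $\chi$. By linear algebra, find $y\in\Gamma$ that defines the same character, so that $J^{-\top}v-y\in\Lambda^*$. The new target $J^{-\top}z-y$ lies within $\Delta/3$ of this lattice point. After $n$ repetitions the distance is below $3^{-n}\sv(\Lambda^*)$, and Babai's nearest plane algorithm finds the closest point. Undoing the steps gives $v$.

By majority votes, we can make the failure probability on each target at most $2^{-p(n)}$ for any polynomial $p$. This uses $S=\tau\,\mathrm{poly}(n)$ samples $w$. Now fix these samples and all coins. By a union bound, with probability at least $1-2^{-n}$ the resulting deterministic algorithm is correct on all admissible targets of the polynomial bit length used in fact~(c). It is computed by a circuit of size $\tau^{O(1)}\mathrm{poly}(n)$, which we use as the oracle. Running the algorithm of fact~(c) independently $S$ times gives $S$ samples from $D_{\Lambda,s/2}$. This step adds at most $2^{-n}+S2^{-c_2n}=2^{-\Omega(n)}$ to the total variation error of the batch.

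\emph{Iterating.} Start from fact~(b), with $s$ equal to $2\cdot4^n$ times the length of the longest basis vector; this is at least $s_*$. Halve $s$ until $s<1$, which takes polynomially many steps. Since $\Z^n\subseteq\Lambda^*$, we have $s_*>1$. So some batch is correctly distributed for a value $s\in[s_*/2,s_*)$. By facts~(d) and~(a), it contains $n$ independent vectors of length at most
\[
s_*\sqrt n\le4qn\siv(\Lambda)\le n^2\siv(\Lambda)~.
\]
We do not know which batch this is. We therefore select $n$ independent lattice vectors greedily, in order of length, from all the batches together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, second part]
Assume again that $ar<c\,d/\ln d$ with $c$ small, so that $d\ge4$. Let $q$ be the power of two in $[d,2d)$, and take $J=qI$. The source now lives on $\Z_q^n$, with $\chi(b)=\ee(\sigma^\top b/q)$. Encode a guess as in \eqref{eq:guess}, with $q$ in place of $P$.

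Let $m=\lceil(n+1)/d\rceil$. Pad $b$ with uniform entries to an array $(b_{j,i})\in\{0,\dots,q-1\}^{d\times m}$, in which $b_{1,1}$ is one of the new entries. Multiply $Z$ by $\ee(b_{1,1}/q)$. The padded frequency $(\sigma_{j,i})\in\{0,\dots,q-1\}^{d\times m}$ then has $\sigma_{1,1}=1$. Draw $y\in\{0,1\}$ with mean $(1+\re Z)/2$, and let the instance $x$ have coordinates $x_j=\sum_{i=1}^mb_{j,i}q^{-2i}$. Since $0\le x_j\le1/q$, we have $x\in\sX$.

If the guess is wrong, $y$ is a fair coin independent of $x$. Suppose it is right, and define
\[
\psi=\frac1q\sum_{j,i}\sigma_{j,i}b_{j,i}~,\qquad
\xi_j=\sum_{i=1}^m\sigma_{j,i}q^{2i-1}<q^{2m}~,\qquad
\delta_{j,i}=\sum_{l<i}\sigma_{j,l}\,q^{2(l-i)-1}\le q^{-2}~.
\]
Multiplying out gives $\xi^\top x\equiv\psi+\sum_{j,i}\delta_{j,i}b_{j,i}\pmod1$. Let $\varphi=\frac{q-1}2\sum_{j,i}\delta_{j,i}$ and $\Xi=\sum_{j,i}\delta_{j,i}b_{j,i}-\varphi$. Then $\Xi$ is a sum of $dm$ independent symmetric variables, each of variance at most $1/(12q^2)$. Therefore
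\[
\kappa:=\E\cos(2\pi\Xi)\ge\Big(1-\frac{\pi^2}{6q^2}\Big)^{dm}\ge e^{-2dm/q^2}~,\qquad\text{and}\qquad\beta\kappa\ge e^{-14m/q}\ge q^{-3m}~.
\]
Take $\alpha=q^{-3m}/8$ and $f(x)=\frac12+\alpha\cos\big(2\pi(\xi^\top x-\varphi)\big)$. Since $2\pi\alpha\norm\xi\le1$, this function is $(1,M)$-Lipschitz for the projection $M$ onto $\xi$.

Because $\sigma_{1,1}=1$ and $\delta_{1,1}=0$, averaging over $b_{1,1}$ gives $\E\cos\big(2\pi(2\psi+\Xi)\big)=0$. Using $\E[y\mid b]=\frac12+\frac\beta2\cos(2\pi\psi)$, we get
\[
\E\Big[\frac14-(f(x)-y)^2\Big]\ge\alpha\beta\,\E\big[\cos(2\pi\psi)\cos(2\pi(\psi+\Xi))\big]-\alpha^2=\frac{\alpha\beta\kappa}2-\alpha^2\ge3\alpha^2~.
\]
Run the learner for $T=\lceil\alpha^{-3r}\rceil$ rounds, and compute the statistic $G$ of the first part. A wrong guess gives $\E G\le0$, and a right guess gives $\E G\ge3\alpha^2-\Ot(\alpha^3)$. As before, the $O(4^{-n})$ terms are negligible, and $\alpha^{-4}\mathrm{poly}(n)$ runs decide each of the $nq$ guesses. Since $1/\alpha=2^{O(n(\ln d)/d)}$, we identify $\sigma$ in time $2^{O(cn)}$. For small $c$, Lemma~\ref{lem:regev} contradicts Assumption~\ref{as:general}.
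\end{proof}

\end{document}
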